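# Two Orders Are Hard to Learn: Tight Bounds for Portfolios of Minimum Violation Permutations

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of passes made by the Bellman-Ford algorithm depends on the order in which it visits the vertices. Lattanzi, Svensson and Vassilvitskii showed that one can learn to compete with the best single order up to polylogarithmic factors, and asked what happens with several orders. We determine the answer for every constant number $c\ge 2$ of orders.

Suppose the training paths use $m$ edges, and each has at most $T$ reversed edges in one of $c$ unknown orders. For every $q$, we find in polynomial time $q$ orders such that each path has $\tilde O(T+m/q^{1/(c-1)})$ reversed edges in one of them. Improving this trade-off by a factor $m^{\varepsilon}$, for any $q$, is NP-hard even when $T=0$. For the running time of a learned portfolio, the optimal loss is $m^{1-2^{1-c}}$ up to $m^{\varepsilon}$ factors.

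In particular, when two fixed passes solve every instance, with each instance solved by one of them, $\tilde O(\sqrt m)$ passes can be learned and $m^{1/2-\varepsilon}$ cannot, unless P = NP. We also show that even a single order cannot be learned in the presence of outliers. If it is perfect on 99% of the instances, it is NP-hard to find $m^{1-\varepsilon}$ passes that solve 1% of them.

## 1. Introduction

An algorithm with predictions uses advice extracted from past inputs to beat its worst-case bound (Mitzenmacher & Vassilvitskii, 2021). One piece of advice is often not enough. Traffic looks different in the morning and in the evening, and advice that suits one regime may be useless in the other. The usual remedy is to learn a small *portfolio* of predictions, one for each regime (Balcan et al., 2021; Dinitz et al., 2022). The training data do not say which regime each instance came from, so the learner has to cluster the instances while it fits the predictions.

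Lattanzi et al. (2023) studied a setting in which finding the advice is the main difficulty. The advice is the order in which Bellman-Ford scans the vertices. The number of passes is essentially the largest number of edges that this order reverses on a shortest path. Minimizing this number over the training instances is their Minimum Violation Permutation (MVP) problem. They showed that alternating between logarithmically many learned orders is within a polylogarithmic factor of the best single order. They also observed that MVP is a 1-center problem, and left open its extension to several centers.

That extension decides whether learned orders can handle more than one regime. Suppose that $c$ unknown orders are together good for all instances. Can we compete with them if we may output many more than $c$ orders? We show that the price is polynomial as soon as $c=2$, and we find its exponent for every $c$.

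### 1.1. Our Contributions

Fix $c\ge2$ and let $\theta=2^{1-c}$. Let $T$ be the number of violations achievable with $c$ orders and $m$ the number of edges. The notation $\tilde O$ hides polylogarithmic factors.

| Output | Measure | Achievable in polynomial time | NP-hard to beat, even if $T=0$ |
|---|---|---|---|
| $q$ orders | violations | $\tilde O\big(T+m/q^{1/(c-1)}\big)$ | $m^{1-\varepsilon}/q^{1/(c-1)}-1$ |
| orders, each with its own budget of passes | total passes | $\tilde O\big((T+1)^{\theta}m^{1-\theta}\big)$ | $m^{1-\theta-\varepsilon}$ |
| any sequence of passes | total passes | $\tilde O\big((T+1)^{\theta}m^{1-\theta}\big)$ | $m^{1-1/c-\varepsilon}$ |

The first two rows are tight for every $c$. The third is tight for $c=2$, and its lower bound tends to the trivial exponent 1 as $c$ grows.

- We obtain all the upper bounds from one algorithm, which restricts attention to the paths through at most $c-1$ chosen edges (Section 3).
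- We prove the lower bounds by a deterministic reduction. They assume only P $\neq$ NP and hold on sparse graphs (Theorem 4.1).
- We show that the guarantee for one order does not survive outliers. If one order is perfect on a $1-\varepsilon$ fraction of the paths, it is NP-hard to find $m^{1-\varepsilon}$ passes that handle more than an $m^{-\varepsilon/2}$ fraction (Theorem 4.2).
- We show that the same trade-off is optimal for portfolios of minimum cuts, where the underlying problem can be solved exactly (Section 4.4).

### 1.2. Related Work

Three lines of work are relevant. The first concerns multiple predictions. Anand et al. (2022) study how to use them online, and Balcan et al. (2021) bound the sample complexity of portfolios. Dinitz et al. (2022) learn portfolios of dual solutions for matching. Their error measure is a metric, so constant-factor clustering algorithms apply. Our lower bounds rule out any analogous result for vertex orders. In robust optimization, choosing a few solutions so that each scenario has a good one is called min-max-min optimization (Buchheim & Kurtz, 2017; Goerigk et al., 2019). We know of no earlier nontrivial bounds for MVP with several centers.

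The second concerns relaxation orders. Yen (1970) introduced alternation between two orders. Eppstein (2023) and Hu & Kozma (2024) prove lower bounds for relaxation sequences that must work for *all* weights. Hu and Kozma also show that the shortest such sequence is hard to approximate within $3/2-\varepsilon$. In our setting the instances are given explicitly, and a linear-length sequence is promised to exist.

The third concerns coloring. For $T=0$, our problem is to color the paths so that each color class is acyclic. The polynomial hardness of chromatic number (Feige & Kilian, 1998; Zuckerman, 2007) uses polynomially many colors even in the yes case. For the related problem of learning two-term DNF, Khot & Saket (2008) rule out any constant number of terms. We obtain an optimal polynomial gap with two colors in the yes case. This is possible because one conflict, a directed cycle, can involve polynomially many paths.

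Several ingredients are borrowed. Eliminating one class by conditioning is in the spirit of Wigderson (1983) and Blum & Singh (1990). The repeated use of feedback arc sets, and the idea of threading paths through a row of cycles, come from Lattanzi et al. (2023). Dispersers were used to amplify hardness by Umans (1999) and Zuckerman (2007), among others. Our random colorings of labels play the role of the set systems of Lund & Yannakakis (1994).

## 2. Preliminaries

Bellman-Ford keeps a label $d_v$ for each vertex, initially $0$ at the source $s$ and $\infty$ elsewhere. A *sweep* (or pass) in the order $\pi$ visits the vertices in that order and relaxes all edges entering each one. We assume there are no negative cycles.

For a simple directed path $P$, let $\operatorname{dist}(\pi,P)$ be the number of edges $(u,v)$ of $P$ such that $v$ precedes $u$ in $\pi$. We call $P$ *forward* in $\pi$ if this number is zero. A sequence of sweeps $\pi_1,\dots,\pi_S$ *serves* $P$ if the vertex sequence of $P$ is a subsequence of the concatenation $\pi_1\cdots\pi_S$. Thus $b$ repetitions of $\pi$ serve $P$ exactly when $\operatorname{dist}(\pi,P)<b$.

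**Lemma 2.1.** *Let $P$ be a shortest path from $s$ to $v$. After a sequence of sweeps that serves $P$, the label $d_v$ is correct. Conversely, if $P$ is the only shortest walk to $v$ and $d_v$ is correct, then the sequence serves $P$ with its first vertex removed.*

*Proof.* The first claim follows by induction along $P$. For the second, every finite label is the weight of a walk from $s$ whose vertices after $s$ were visited in order. □

**Formal problem statement.** An instance is a list of $k$ simple paths on $n$ vertices, possibly with repetitions. Let $E$ be the set of edges they use and let $m=|E|$.

**Definition 2.2.** The *radius* of a set $\mathcal O$ of orders is $\max_P\min_{\pi\in\mathcal O}\operatorname{dist}(\pi,P)$. We write $\mathrm{opt}_c$ for the smallest radius of a set of at most $c$ orders.

The case $c=1$ is MVP. To measure running time, we let different orders receive different amounts of time.

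**Definition 2.3.** A *budgeted portfolio* is a set of pairs $(\pi,b)$, with $b$ a positive integer, such that every path has $\operatorname{dist}(\pi,P)<b$ for some pair. Its *cost* is the sum of the budgets $b$.

Repeating each order $b$ times turns a budgeted portfolio of cost $S$ into $S$ sweeps that serve every path. The optimal $c$ orders give cost at most $c(\mathrm{opt}_c+1)$.

## 3. Nearly Tight Algorithms

We use the approximation algorithm for feedback arc set of Even et al. (1998), which builds on Seymour (1995). Given nonnegative edge weights, it finds in polynomial time an order whose reversed edges weigh at most $\alpha=O(\log n\log\log n)$ times the minimum. Write $\lambda=1+\ln k$.

**Theorem 3.1.** *Fix $c\ge2$, and let $\theta=2^{1-c}$ and $T=\mathrm{opt}_c$. In polynomial time we can find*

*(a) for any given $q\ge1$, at most $q$ orders of radius $O\big(\alpha T+\alpha m(\lambda/q)^{1/(c-1)}\big)$;*

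*(b) a budgeted portfolio of cost $O\big(\alpha\lambda\,(T+1)^{\theta}m^{1-\theta}\big)$.*

For intuition, take $c=2$ and $T=0$, with hidden orders $\pi_1,\pi_2$. If $\pi_1$ reverses few edges of an average path, feedback arc set finds an order that is good for half of the paths. Otherwise some edge reversed by $\pi_1$ lies on many paths. All of those paths are forward in $\pi_2$, so a topological sort handles them together. For $T>0$, the paths through an edge need not belong to one class, and we compare mixed moments instead.

### 3.1. Conditioning on a few edges

The algorithm takes thresholds $V_0,\dots,V_{c-2}>0$ and $V_{c-1}\ge cT$. Put
$$p_j=\frac{V_0V_1\cdots V_{j-1}}{m^j},\qquad p_0=1 .$$

**Algorithm 1** Portfolio Algorithm

1. Let $\mathcal R$ be the list of all paths. While $\mathcal R$ is nonempty, repeat Steps 2–4.
2. For each $j\in\{0,\dots,c-1\}$ and each tuple $\mathbf e\in E^j$, let $\mathcal R(\mathbf e)$ be the paths of $\mathcal R$ containing all edges of $\mathbf e$. Weight each edge by the number of paths of $\mathcal R(\mathbf e)$ that use it, and compute an $\alpha$-approximate order $\pi_{\mathbf e}$.
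3. Choose $j$ and $\mathbf e\in E^j$ such that at least $p_j|\mathcal R|/4$ paths of $\mathcal R$ have $\operatorname{dist}(\pi_{\mathbf e},P)\le4\alpha V_j$.
4. Output $\pi_{\mathbf e}$ with budget $\lfloor4\alpha V_j\rfloor+1$, and remove those paths from $\mathcal R$.

**Lemma 3.2.** *The choice in Step 3 is always possible.*

*Proof.* Let $\pi_1,\dots,\pi_c$ have radius $T$. Let $F_i\subseteq E$ be the set of edges reversed by $\pi_i$, and put $x_i(P)=|P\cap F_i|$. Expectations are over a uniform $P\in\mathcal R$. Every path has some $x_i\le T$, so
$$\mathbb E\prod_{i=1}^c x_i\;\le\;T\sum_{\ell=1}^c\mathbb E\prod_{i\ne\ell}x_i .$$
Renumber the orders so that the term $\ell=c$ is the largest. Define $M_j=\mathbb E[x_1\cdots x_j]$, with $M_0=1$. Then $M_c\le cT M_{c-1}\le V_{c-1}M_{c-1}$.

Hence there is a smallest $j\in\{0,\dots,c-1\}$ with $M_{j+1}\le V_jM_j$. By minimality, $M_j\ge V_0\cdots V_{j-1}=p_jm^j>0$.

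For $\mathbf e\in F_1\times\dots\times F_j$, let $\mu(\mathbf e)=|\mathcal R(\mathbf e)|/|\mathcal R|$. Let $a(\mathbf e)$ be the average of $x_{j+1}$ over $\mathcal R(\mathbf e)$, or zero if that list is empty. Double counting gives
$$\sum_{\mathbf e}\mu(\mathbf e)=M_j,\qquad \sum_{\mathbf e}\mu(\mathbf e)a(\mathbf e)=M_{j+1}\le V_jM_j .$$
Tuples with $\mu(\mathbf e)<p_j/2$ contribute at most $m^jp_j/2\le M_j/2$ to the first sum. So some tuple has both $\mu(\mathbf e)\ge p_j/2$ and $a(\mathbf e)\le2V_j$.

For this tuple, $\pi_{j+1}$ reverses at most $2V_j$ edges of an average path of $\mathcal R(\mathbf e)$. Therefore $\pi_{\mathbf e}$ reverses at most $2\alpha V_j$ on average. By Markov's inequality, at least half of $\mathcal R(\mathbf e)$ has at most $4\alpha V_j$ reversed edges. □

**Lemma 3.3.** *If the successive iterations choose the indices $j_1,j_2,\dots$, then $\sum_r p_{j_r}\le4\lambda$.*

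*Proof.* Suppose iteration $r$ reduces $|\mathcal R|$ from $a$ to $a'$. Then
$$\frac{p_{j_r}}4\le\frac{a-a'}a\le\sum_{i=a'+1}^a\frac1i .$$
Summing over all iterations gives at most $\sum_{i=1}^k1/i\le\lambda$. □

### 3.2. Choosing the thresholds

*Proof of Theorem 3.1.* We try the guesses $T=0,1,\dots,n$ and keep the first run in which Step 3 never fails. By Lemma 3.2, this guess is at most $\mathrm{opt}_c$. Each run makes $O(km^{c-1})$ calls to the feedback arc set algorithm.

(a) Let $V=m(4\lambda/q)^{1/(c-1)}$. If $V\ge m$, any single order suffices. Otherwise take $V_0=\dots=V_{c-2}=V$ and $V_{c-1}=cT$. Every $p_j$ is at least $(V/m)^{c-1}=4\lambda/q$, so Lemma 3.3 allows at most $q$ iterations. The radius is at most $4\alpha\max(V,cT)$.

(b) Let $x=(c(T+1)/m)^{\theta}$. If $x\ge1$, use any order with budget $m+1$. Otherwise take $V_j=mx^{2^j}$. Then $V_j\ge V_{c-1}=c(T+1)$ and
$$p_j=x^{2^j-1}=\frac{V_j}{mx}.$$
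An iteration that chooses $j$ spends a budget of at most $5\alpha V_j=5\alpha mx\,p_j$. By Lemma 3.3, the total cost is at most $20\alpha\lambda mx$. □

### 3.3. Implications for the running time of Bellman-Ford

Fix a graph with $m$ edges and a source. For each weight function, fix a shortest path to every reachable vertex. Applying Theorem 3.1(b) to all these paths gives one sequence of sweeps that solves every training instance. It also generalizes to new instances.

**Corollary 3.4.** *Let $\mathcal D$ be a distribution over weight functions. Suppose that $c$ orders have radius at most $T$ on all shortest paths arising from its support. From $O(n^3\log n)$ samples we can compute in polynomial time a sequence of sweeps such that, with high probability, the expected running time of Bellman-Ford on $\mathcal D$ is $\tilde O\big((T+1)^{\theta}m^{2-\theta}\big)$.*

*Proof.* Apply Theorem 3.1(b) to the sample. If the sequence has more than $n$ sweeps, replace it by any $n$ sweeps. There are at most $n^{n^2}$ sequences of at most $n$ sweeps. By a union bound, with $\lceil2n^3\ln n\rceil$ samples, with high probability every such sequence that solves the sample fails on at most a $1/n$ fraction of $\mathcal D$. One extra sweep detects a failure and $n$ more repair it. This adds $O(1)$ sweeps in expectation. □

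## 4. Hardness of Approximation

**Theorem 4.1.** *Fix $c\ge2$ and $\varepsilon\in(0,1)$, and let $\theta=2^{1-c}$. Given paths with a common first vertex and $m\le4n$, it is NP-hard to distinguish the following cases.*

- *(Yes case.) $\mathrm{opt}_c=0$.*
- *(No case.) All of the following hold.*
  - *(a) For every $q$, any $q$ orders have radius $\rho$ satisfying $(\rho+1)\,q^{1/(c-1)}\ge m^{1-\varepsilon}$.*
  - *(b) Every budgeted portfolio has cost at least $m^{1-\theta-\varepsilon}$.*
  - *(c) Every sequence of sweeps serving all paths has length at least $m^{1-1/c-\varepsilon}$.*

**Theorem 4.2.** *Fix $\varepsilon\in(0,1)$. For instances of the same kind, it is NP-hard to distinguish the following cases.*

- *(Yes case.) In some order, at least a $1-\varepsilon$ fraction of the paths are forward.*
- *(No case.) Any sequence of at most $m^{1-\varepsilon}$ sweeps serves at most an $m^{-\varepsilon/2}$ fraction of the paths.*

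The idea is to let each path make a very weak claim about a solution of a constraint satisfaction problem. A claim is so weak that it conflicts with at most one of $c$ orders built from a true solution. However, any noticeable fraction of the claims narrows many variables down to short lists of values. If there is no good solution, a monotone formula derives a contradiction from these lists. We turn that derivation into a directed cycle. To obtain the right exponents, the formula must have nearly linear size.

We rely on three published results.

**Theorem 4.3** (Dinur & Steurer, 2014). *For every constant $\kappa$, the following is NP-hard. We are given at most $\nu$ constraints, each on two distinct variables and each satisfiable, over an alphabet $\Omega$ of size at most $\nu$. We must distinguish yes instances, where one assignment satisfies all constraints, from no instances, where every assignment satisfies at most a $(\log\nu)^{-\kappa}$ fraction.*

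We call these *$\kappa$-gap instances*. Throughout, $\nu$ is sufficiently large in terms of all constants, and $L=\lceil\log_2\nu\rceil$.

**Theorem 4.4** (Zuckerman, 2007). *For every $\delta>0$ there is $\gamma\ge1$ with the following property. Let $N$ be a large power of two, $M\le N^{1/\gamma}$, and $(\log N)^{-O(1)}\le\sigma\le1/4$. In time $\mathrm{poly}(N)$ one can construct $\Gamma:[N]\times[D]\to[M]$, with $D\le\gamma\log N/\log(1/\sigma)$, such that $|\Gamma(U\times[D])|\ge\sigma M$ whenever $|U|\ge N^\delta$.*

Zuckerman's disperser has a range of size $N^{\Omega(1)}$. The form above follows by using it with density $2\sigma$ and reducing its output modulo $M$.

**Theorem 4.5** (Naor & Naor, 1993). *In time $\mathrm{poly}(a,2^h,1/\eta)$ one can list strings in $\{0,1\}^a$ such that any $h$ coordinates of a random string from the list are within statistical distance $\eta$ of uniform.*

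### 4.1. A nearly linear formula that refutes short lists

The formula has variables $y_{u,z}$, for indices $u\in[N]$ and labels $z\in\Sigma$. The intended meaning of $y_{u,z}$ is "$z$ is not the label of $u$". Given a truth assignment $y$, call $u$ *decided* if at most $L^2$ of its variables are false.

A formula is a tree of AND and OR gates. We allow empty OR gates, which are false, but no empty AND gates.

**Lemma 4.6.** *For every $\delta\in(0,1)$ there are constants $\kappa,A$ with the following property. Given a $\kappa$-gap instance and a power of two $N$ with $\nu^A\le N\le\nu^{O(1)}$, we can construct in polynomial time a set $\Sigma$ and a formula $\Phi$. The formula has at most $N^{1+\delta}$ nodes, and at most $N^\delta$ of its leaves belong to any one index $u$. Moreover:*

- *For a yes instance, there is $f:[N]\to\Sigma$ such that $\Phi$ is false when exactly the variables $y_{u,f(u)}$ are false.*
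- *For a no instance, whenever $\Phi(y)$ is false, fewer than $N^\delta$ indices are decided.*

*Proof.* Take $\gamma$ from Theorem 4.4. Put $g=\lceil30\gamma/\delta\rceil$, $\kappa=g+5$ and $A=\lceil12g\gamma/\delta\rceil$.

Let $Q$ be the power of two in $[L^4,2L^4)$. Let $\mathcal H$ be a $g$-wise independent family of maps $\Omega^2\to[Q]$. Polynomials of degree less than $g$ over a binary field, with truncated output, give such a family with $|\mathcal H|\le(2\nu^2)^g$.

A *position* is a pair $(C,h)$ consisting of a constraint and a map $h\in\mathcal H$. There are at most $\nu^{3g}\le N^{1/\gamma}$ positions. Let $\Gamma$ map $[N]\times[D]$ to the positions as in Theorem 4.4, with $\sigma=2L^{-g}$. Set $\Sigma=[Q]^D$. Since $\log Q\le5\log L$ and $\log(1/\sigma)\ge(g/2)\log L$,
$$|\Sigma|\le N^{10\gamma/g}\le N^{\delta/3}.$$

We define formulas that rule out a value $t$ of a position $p$, a pair $\beta\in\Omega^2$ for a constraint $C$, and a value $a$ of a variable $v$:
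$$\Phi_{p,t}=\bigvee_{(u,j):\,\Gamma(u,j)=p}\ \ \bigwedge_{z\in\Sigma:\,z_j=t}y_{u,z},$$
$$\Phi_{C,\beta}=\bigvee_{h\in\mathcal H}\Phi_{(C,h),\,h(\beta)},\qquad\qquad \Phi_{v,a}=\bigvee_{C\ni v}\ \ \bigwedge_{\beta\in\Omega^2:\,\beta_v=a}\Phi_{C,\beta}.$$
The full formula says that some constraint has no satisfying pair left:
$$\Phi=\bigvee_{C=(v,v')}\ \ \bigwedge_{(a,a')\text{ satisfying }C}\big(\Phi_{v,a}\vee\Phi_{v',a'}\big).$$

*Size.* Written out as a tree, $\Phi$ contains at most $2\nu^5|\mathcal H|\le\nu^{4g}\le N^{\delta/3}$ subformulas of the form $\Phi_{p,t}$. Each has at most $D|\Sigma|$ leaves belonging to a given $u$. Since $D=O(\log N)$ and the depth is constant,  both size bounds follow.

*Yes instances.* Fix a satisfying assignment $\psi$. Give position $(C,h)$ the value $h(\psi|_C)$. Let $f(u)$ list the values of the positions $\Gamma(u,1),\dots,\Gamma(u,D)$.

If $t$ is the value of $p$, every AND in $\Phi_{p,t}$ contains a false variable $y_{u,f(u)}$, so $\Phi_{p,t}$ is false. It follows in turn that every $\Phi_{C,\psi|_C}$ is false, that every $\Phi_{v,\psi(v)}$ is false, and that $\Phi$ is false.

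*No instances.* Suppose that $\Phi(y)$ is false and at least $N^\delta$ indices are decided. Say that a value or pair *survives* if the formula ruling it out is false. Call a position *narrow* if at most $L^2$ of its values survive.

If $u$ is decided, each position $\Gamma(u,j)$ is narrow. Indeed, a surviving value $t$ requires a false variable $y_{u,z}$ with $z_j=t$. By Theorem 4.4, at least a $2L^{-g}$ fraction of the positions are narrow. Call $C$ *good* if $(C,h)$ is narrow for more than an $L^{-g}$ fraction of the maps $h$. At least an $L^{-g}$ fraction of the constraints are good.

We claim that a good constraint $C$ has fewer than $gL^2$ surviving pairs. Otherwise, fix $gL^2$ of them. Every $h$ maps these pairs to surviving values of $(C,h)$. Whenever $(C,h)$ is narrow, some $g$ of the pairs therefore have the same image. By $g$-wise independence, the fraction of maps $h$ for which this happens is at most
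$$(gL^2)^g\,Q^{-(g-1)}\le g^gL^{4-2g}\le L^{-g}.$$
This contradicts the goodness of $C$ and proves the claim.

A surviving value of $v$ extends to a surviving pair for every constraint containing $v$. So each variable of a good constraint has fewer than $gL^2$ surviving values. Since $\Phi(y)$ is false, every constraint is satisfied by some pair of surviving values.

Now give each variable an independent, uniformly random surviving value. The expected fraction of satisfied constraints is at least
$$L^{-g}(gL^2)^{-2}>(\log\nu)^{-\kappa},$$
which is impossible for a no instance. □

### 4.2. From formulas to paths

A *block* is a digraph with an entry of in-degree zero, an exit of out-degree zero, and a nonempty list of simple paths from the entry to the exit.

**Lemma 4.7.** *For every $c\ge2$ and $\delta\in(0,1)$ there are constants $\kappa,A$ with the following property. Given a $\kappa$-gap instance and an integer $B$ with $\nu^A\le B\le\nu^{O(1)}$, we can construct in polynomial time a block $H(B)$ with $n_B\le B$ vertices and at most $4(n_B-1)$ edges. Moreover:*

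- *For a yes instance, there are $c$ orders, each beginning at the entry and ending at the exit, such that every path is forward in at least $c-1$ of them.*
- *For a no instance, at most a $B^{\delta-1}$ fraction of the paths are forward in any one order.*

*Proof.* Put $\eta=\delta/10$, and let $N$ be the largest power of two not exceeding $B^{1-4\eta}$. Take $\Phi$ from Lemma 4.6 with parameter $\eta$, choosing $\kappa$ and $A$ so that the lemma applies. Let $\Lambda$ be the smallest power of two that is at least $N^\eta$, and let $R=\Lambda^2$.

**The graph.** A *wire* is a directed path of two edges with a private middle vertex. Convert $\Phi$ into an acyclic network with two terminals as follows.

- An AND gate becomes a series composition.
- An OR gate becomes a parallel composition.
- A leaf $y_{u,z}$ becomes $c$ wires in series, labeled $(u,z,1),\dots,(u,z,c)$.

Identify the two terminals and call the result a *ring*. After deleting some wires, the ring contains a directed cycle exactly when $\Phi$ is true with the intact leaves set to true and the others set to false.

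The block consists of $R$ disjoint rings and hubs $o_0,\dots,o_R$. For each wire in ring $r$, include an edge from $o_{r-1}$ to its first vertex and an edge from its last vertex to $o_r$. Also include the edges $(o_{r-1},o_r)$. The entry is $o_0$ and the exit is $o_R$. Every directed cycle lies inside a ring.

There are $O(RN^{1+\eta})=O(N^{1+3\eta})\le B$ vertices. The edge bound follows by charging four edges to the middle vertex of each wire and one edge to each hub other than $o_0$.

**The paths.** A path is specified by three independent choices.

1. An index $u\in[N]$, chosen uniformly.
2. A coloring $\chi:\Sigma\to[c]$. Let $\ell=\lceil2c\ln N\rceil$, which is at most $L^2$. We require that, for any distinct $z_1,\dots,z_\ell$ and any colors $i_1,\dots,i_\ell$,
$$\Pr[\chi(z_j)\ne i_j\text{ for all }j]\le\Big(1-\frac1{2c}\Big)^{\ell}+\frac1N\le\frac2N. \tag{1}$$
Theorem 4.5 gives such a sample space of polynomial size: use $\lceil\log_2c\rceil$ bits for each $z$, and a fixed surjection from these bit strings onto $[c]$.
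3. A sequence $\xi_1,\dots,\xi_R$ of uniform elements of $[\Lambda]$ that is $d$-wise independent, where $d=2\lceil2/\eta\rceil$. Polynomials over the field with $R$ elements give a sample space of size $R^d$.

Number the leaves belonging to $u$ consecutively from 1. The path visits all hubs in order. Between $o_{r-1}$ and $o_r$, it considers leaf number $\xi_r$ of $u$ in ring $r$. If that leaf is $y_{u,z}$, the path traverses its wire labeled $(u,z,\chi(z))$. If there is no such leaf, the path takes the edge $(o_{r-1},o_r)$.

We list one path for each outcome of the three choices. Each path is simple, since it uses at most one wire per ring and the two ends of a wire are distinct.

**Yes instances.** Take $f$ from Lemma 4.6. For $i\in[c]$, delete the edges of all wires labeled $(u,f(u),i)$, over all $u$ and all rings. This disconnects every leaf $y_{u,f(u)}$, so the remaining graph is acyclic. Let $\pi_i$ be a topological order of it that begins at the entry and ends at the exit.

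The path specified by $(u,\chi,\xi)$ can use a deleted wire only if $i=\chi(f(u))$. It is therefore forward in the other $c-1$ orders.

**No instances.** Fix an order $\pi$. Call a wire *broken* if $\pi$ reverses one of its edges. For ring $r$, set $y^r_{u,z}$ to false exactly when some wire of that ring labeled $(u,z,\cdot)$ is broken. The unbroken wires contain no cycle, so $\Phi(y^r)$ is false.

By Lemma 4.6, fewer than $N^\eta$ indices are decided in each ring. Hence all but $2N^\eta$ indices are undecided in at least $R/2$ rings. Fix such an index $u$.

Call ring $r$ *live* for $\chi$ if it has a broken wire labeled $(u,z,\chi(z))$ for some $z$. If $u$ is undecided in ring $r$, that ring has broken wires labeled $(u,z_j,i_j)$ for $\ell$ distinct labels $z_j$. By (1), the ring fails to be live with probability at most $2/N$. By Markov's inequality, at least $R/4$ rings are live, except with probability $4/N$. Fix such a $\chi$.

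In each live ring, mark one leaf containing a wire that makes the ring live. Let $X$ count the live rings in which $\xi_r$ selects the marked leaf. If $X>0$, the path is not forward.

The variable $X$ is a sum of $d$-wise independent indicators with mean $\mu\ge R/(4\Lambda)\ge N^\eta/4$. Its $d$-th central moment equals that of the fully independent sum, which is $O(\mu^{d/2})$. Thus
$$\Pr[X=0]\le\frac{\mathbb E(X-\mu)^d}{\mu^d}=O(\mu^{-d/2})\le\frac1N .$$

Adding the three failure probabilities, the fraction of forward paths is at most
$$\frac{2N^\eta+5}{N}\le6B^{5\eta-1}\le B^{\delta-1}. \qquad\square$$

### 4.3. Chains of blocks

Fix $c$ and $\delta$ as in Lemma 4.7, and let $1\le t<c$. Let $W\le\nu^{O(1)}$, and let $B_1,\dots,B_t\ge\nu^A$ be divisors of $W$.

The *chain* for $(B_1,\dots,B_t)$ has $W/B_\tau$ copies of $H(B_\tau)$ for each *type* $\tau\in[t]$. We place all copies in a row, identifying each exit with the next entry. If all $B_\tau$ are equal, we arrange the copies in consecutive *groups*, each with one copy of every type.

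The chain has one path for each tuple $(P_1,\dots,P_t)$, where $P_\tau$ is a path of $H(B_\tau)$. This path follows $P_\tau$ in every copy of type $\tau$. The chain has at most $tW$ vertices and polynomially many paths.

**Lemma 4.8.** *The chain has the following properties.*

*(i) For a yes instance, there are $c$ orders such that every path is forward in at least $c-t$ of them.*

*(ii) For a no instance, any order $\pi$ and any $\rho\ge0$, the fraction of paths with $\operatorname{dist}(\pi,P)\le\rho$ is at most*
$$\prod_{\tau:\ 2\rho\le W/B_\tau}2B_\tau^{\delta-1}.$$

*(iii) For a no instance with all $B_\tau=Y$ and $W=Y^{t+1}$, any $S$ sweeps serve at most a $2SW^\delta/Y^t$ fraction of the paths.*

*Proof.* (i) For each $i$, concatenate the $i$-th orders of all the copies. Each $P_\tau$ excludes at most one value of $i$.

(ii) Suppose $2\rho\le W/B_\tau$. A path with at most $\rho$ reversed edges is forward in at least half of the copies of type $\tau$. By Lemma 4.7 and Markov's inequality, that event has probability at most $2B_\tau^{\delta-1}$. It depends only on $P_\tau$, so the events for different types are independent.

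(iii) There are $Y^t$ groups. We may assume $S\le Y^t/2$, as the bound is trivial otherwise. If the sweeps serve $P$, its vertex sequence splits into at most $S$ runs, each forward in one of the sweeps. At most $S-1$ edges join different runs. So in at least half of the groups, the part of $P$ in that group is forward in a single sweep.

For a fixed group and a fixed sweep, this has probability at most $Y^{t(\delta-1)}\le W^\delta/Y^t$. A union bound over the sweeps and Markov's inequality over the groups finish the proof. □

*Proof of Theorem 4.1.* Put $\delta=\varepsilon/3$ and $t=c-1$. Let $J\ge3/\varepsilon$ be a multiple of $c\,2^{c-1}$. Set $B=\nu^A$ and $W=B^J$, taking $A$ to be an integer.

We construct the $J+2$ chains described below and identify their entries. Then $n=O(W)$ and $m\le4n$. For a yes instance, Lemma 4.8(i) gives $\mathrm{opt}_c=0$. Now consider a no instance.

*(a)* For each $i\in[J]$, include the chain with all $B_\tau=B^i$. Suppose $q$ orders have radius $\rho$. Let $i$ be the largest element of $[J]$ with $2\rho\le W/B^i$, or let $i=0$ if there is none. In either case,
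$$B^i\ge\frac{W}{2B(\rho+1)}.$$
If $i\ge1$, Lemma 4.8(ii) gives $q\,(2W^\delta/B^i)^{c-1}\ge1$. This inequality is trivial for $i=0$. Combining the two bounds,
$$(\rho+1)\,q^{1/(c-1)}\ge\tfrac14W^{1-\delta-1/J}.$$

*(b)* Let $Z=W^\theta$, and include the chain with $B_\tau=Z^{2^{\tau-1}}$ for $\tau\in[c-1]$. The same formula gives $B_c=W$.

Consider a pair $(\pi,b)$. The types with $2b\le W/B_\tau$ are $1,\dots,j$ for some $j\in\{0,\dots,c-1\}$. We have $2b>W/B_{j+1}$, including when $j=c-1$. Moreover,
$$B_1\cdots B_j=B_{j+1}/Z\le W.$$
By Lemma 4.8(ii), the fraction of this chain's paths covered by the pair is at most
$$2^jW^\delta\,\frac{Z}{B_{j+1}}\le2^c\,b\,W^{\theta+\delta-1}.$$
These fractions must sum to at least 1. So the cost is at least $2^{-c}W^{1-\theta-\delta}$.

*(c)* Include the chain with all $B_\tau=W^{1/c}$. By Lemma 4.8(iii), serving all its paths requires at least $\frac12W^{1-1/c-\delta}$ sweeps.

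Since $m=O(W)$ and $\delta+1/J\le2\varepsilon/3$, the three claimed bounds follow for large $\nu$. □

*Proof of Theorem 4.2.* Put $t=\lceil5/\varepsilon\rceil$, $c=\lceil t/\varepsilon\rceil$ and $\delta=\varepsilon/5$. Use one chain with all $B_\tau=Y=\nu^A$ and $W=Y^{t+1}$.

For a yes instance, Lemma 4.8(i) and averaging give an order in which at least a $1-t/c\ge1-\varepsilon$ fraction of the paths are forward.

For a no instance, $m^{1-\varepsilon}=O(W^{1-\varepsilon})$. By Lemma 4.8(iii), this many sweeps serve a fraction of at most
$$O\big(W^{-\varepsilon+\delta+1/(t+1)}\big)=O\big(W^{-3\varepsilon/5}\big)\le m^{-\varepsilon/2}. \qquad\square$$

### 4.4. Implications for Bellman-Ford and for other portfolios

**Shortest path instances.** The hard paths are shortest paths in one sparse graph. Let $s$ be their common first vertex, and add an edge from $s$ to every other vertex where one is missing. For each path $P$, define a weight function as follows: edges of $P$ have weight 0, other edges leaving $s$ have weight 1, and all remaining edges have weight 2.

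Every vertex then has a unique shortest walk, which is either a prefix of $P$ or a single edge from $s$. Hence one sweep in an order where $P$ is forward solves this instance. Conversely, by Lemma 2.1, a sequence that solves the instance serves $P$ once any one sweep is prepended. Adjusting $\varepsilon$ gives the following.

**Corollary 4.9.** *Fix $c\ge2$ and $\varepsilon>0$. Unless P = NP, neither of the following is possible in polynomial time, even on sparse graphs with weights in $\{0,1,2\}$.*

1. *Given instances that are each solved by one sweep in one of $c$ unknown orders, find a sequence of at most $m^{1-1/c-\varepsilon}$ sweeps that solves them all.*
2. *Given instances of which 99% are solved by one sweep in a single unknown order, find a sequence of at most $m^{1-\varepsilon}$ sweeps that solves 1% of them.*

**Beyond orders.** Section 3 uses nothing about orders except the approximation algorithm for linear costs. Consider any problem in which solutions $F$ and scenarios $P$ are subsets of an $m$-element set, and the cost is $|F\cap P|$. Theorem 3.1(a) holds for it whenever nonnegative linear costs can be minimized within a factor $\alpha$.

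The trade-off remains optimal for directed $s$–$t$ cuts, where $\alpha=1$. In the construction above, discard the hubs, leave each ring open as a two-terminal network, and place all these networks in parallel. The scenarios are the sets of wire edges of the paths. In the yes case, the deleted wires form the required $c$ cuts. In the no case, call a wire broken if it contains an edge of the cut. The proof of Theorem 4.1(a) used only that the unbroken wires do not connect the terminals of any network, so it applies unchanged.

## 5. Conclusion

Competing with one Bellman-Ford order costs a polylogarithmic factor, while competing with two costs $\sqrt m$. For every constant number of orders, we found the optimal trade-off between portfolio size and violations, and the optimal exponent for the running time of a budgeted portfolio.

Three questions remain. First, for arbitrary sequences of sweeps and $c\ge3$, we only place the exponent between $1-1/c$ and $1-2^{1-c}$. Second, our bounds are tight as functions of $m$, and the dependence on $n$ for dense graphs is open. Third, our lower bounds charge for every sweep in full, as MVP does. They do not cover schedules that relax selected edges more often than others, and it would be interesting to know whether such schedules can compete with a portfolio at subpolynomial cost.
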